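# Gaussian embeddings of subsets of the sphere in strongly concentrated normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schechtman proved that a Gaussian matrix embeds a subset $T$ of the sphere in a normed space, with error $\varepsilon$, when the squared Gaussian width of $T$ is small compared with the concentration exponent given by the Lipschitz constant of the norm. We determine how far this can be improved by using the true concentration exponent. The squared width must be replaced by the sum of an entropy and a normalized squared local width, both at scale $\sqrt\varepsilon$. The resulting condition is sufficient for every norm. For small $\varepsilon$ it is optimal for the Gaussian matrix, up to constants, for every $T$ for which this sum exceeds a constant. In particular, the standard deviation can replace the Lipschitz constant in the lower half of Schechtman's theorem if $\varepsilon$ is changed to $\varepsilon^{3/2}$ in the hypothesis, and the exponent $3/2$ is best possible.

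## 1 Introduction

For a normed space $X=(\mathbb R^n,\|\cdot\|)$ put $E=\mathbb E\|g\|$ and
$$d_-(\varepsilon)=-\log P\big(\|g\|\le(1-\varepsilon)E\big),\qquad d_+(\varepsilon)=-\log P\big(\|g\|\ge(1+\varepsilon)E\big).$$
Throughout, $g$ is a standard Gaussian vector, $G$ is an $n\times m$ matrix of independent standard Gaussians, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants. Let $\sigma^2=\operatorname{Var}\|g\|$ and $b=\max_{|x|=1}\|x\|$. For a nonempty bounded $T\subset\mathbb R^m$ let
$$w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle,\qquad E_T^*=\mathbb E\sup_{t\in T}|\langle g,t\rangle| .$$

The proof of the second main theorem of [Sc] gives the following statement; see also [Go].

**Theorem 1 (Schechtman)** *If $T\subset S^{m-1}$ and $E_T^*\le c\varepsilon E/b$, then with positive probability $(1-\varepsilon)E\le\|Gt\|\le(1+\varepsilon)E$ for all $t\in T$.*

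The hypothesis compares $(E_T^*)^2$ with $\varepsilon^2E^2/2b^2$, the lower bound for $d_\pm(\varepsilon)$ that comes from Gaussian concentration. Many norms concentrate much better than this; see [PVZ] for $\ell_p^n$. For the lower tail there is a general improvement [PV1].

**Theorem 2 (Paouris and Valettas)** *If $\varepsilon E>\sigma$, then $d_-(\varepsilon)\ge c\varepsilon^2E^2/\sigma^2$.*

It is natural to ask whether $d_\pm$ can be used in Theorem 1, or whether $\sigma$ can replace $b$ in its lower half. For finite sets a union bound gives such results, with $\log|T|$ in place of $(E_T^*)^2$ [PV1]. For spheres, see [KV] and [Mo] for the isomorphic theory and [PV2] for the almost isometric one, where nets cost a factor $\log(1/\varepsilon)$. Tikhomirov [Ti] showed that this factor is needed for the two-sided estimate in $\ell_\infty^n$.

We answer the question for arbitrary sets. Let $N(T,\delta)$ be the largest number of points of $T$ with mutual distances greater than $\delta$, let $B(t,\delta)$ be the closed Euclidean ball, and define
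$$H_\varepsilon(T)=\log N(T,\sqrt\varepsilon)+\frac1\varepsilon\,\sup_{t\in T}w\big(T\cap B(t,\sqrt\varepsilon)\big)^2 .$$
Section 2 contains the proof of

**Theorem 3 (First Main Theorem)** *Let $X$ be a finite dimensional normed space, $T\subset S^{m-1}$ and $0<\varepsilon\le1/4$.*

*(i) If $H_\varepsilon(T)\le c\,d_-(\varepsilon)$, then $\inf_T\|Gt\|\ge(1-4\varepsilon)E$ with probability at least $1-Ce^{-cd_-(\varepsilon)}$.*

*(ii) If $H_\varepsilon(T)\le c\,d_+(\varepsilon)$, then $\sup_T\|Gt\|\le(1+4\varepsilon)E$ with probability at least $1-Ce^{-cd_+(\varepsilon)}$.*

Standard estimates, including Sudakov's inequality, give
$$H_\varepsilon(T)\le3\log|T|,\qquad H_\varepsilon(S^{m-1})\asymp m\log\frac1\varepsilon\quad(m\ge2),\qquad H_\varepsilon(T)\le\frac{C(E_T^*)^2}{\varepsilon}.\tag{1}$$
So Theorem 3 covers finite sets and spheres, and it applies to any set with $(E_T^*)^2\le c\varepsilon\, d_\pm(\varepsilon)$. For example, for fixed $2<p<\infty$, fixed $\varepsilon$ and large $n$, the space $\ell_p^n$ has $d_\pm(\varepsilon)\ge c_p(\varepsilon n)^{2/p}$ [PVZ]. The admissible squared width is then of order $\varepsilon^{1+2/p}n^{2/p}$, whereas Theorem 1 gives $\varepsilon^2n^{2/p}$.

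In Section 3 we show that $H_\varepsilon(T)$ is the right parameter for each individual set.

**Theorem 4 (Second Main Theorem)** *For every $K\ge1$ there is a constant $C_K$ with the following property. Let $0<\varepsilon<1/C_K$, let $T\subset S^{m-1}$ satisfy $H=H_\varepsilon(T)\ge C_K$, and let $n\ge C_KH/\varepsilon^2$. Then there is a norm on $\mathbb R^n$ with*
$$d_\pm(\varepsilon)\ge H/C_K,\qquad \varepsilon^2E^2/\sigma^2\ge H/C_K,$$
*for which $\inf_T\|Gt\|\le(1-K\varepsilon)E$ with probability at least $1-C_K/H$.*

This is a statement about the Gaussian matrix; it does not exclude other embeddings. The dimension $H/\varepsilon^2$ is of the least possible order, since conditioning on $|g|$ shows that every norm on $\mathbb R^n$ satisfies
$$\sigma^2\ge E^2\operatorname{Var}|g|/(\mathbb E|g|)^2\ge cE^2/n.\tag{2}$$

By Theorems 2 and 3 and (1), the lower half of Theorem 1 holds under either of the conditions
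$$E_T^*\le c\,\varepsilon^{3/2}E/\sigma,\qquad\text{or}\qquad T=S^{m-1}\ \text{ and }\ m\log(1/\varepsilon)\le c\,\varepsilon^2E^2/\sigma^2 .\tag{3}$$
Theorem 4, applied to caps of radius $\sqrt\varepsilon$ and to spheres, shows that neither the exponent $3/2$ nor the logarithm can be improved. We also deduce that, for sets of bounded width, $\inf_T\|Gt\|$ can fall below $E$ by order $n^{1/6}$ standard deviations on average, and by no more (Corollary 2).

Several ideas below come from earlier work. Infimal convolution was used for concentration in [Ma], and the entropy computation in Lemma 1 is of the kind used in [Ta]. The passage from a cap to a Euclidean perturbation of one vector follows Gordon's method [Go]. A similar sum of entropy and local width governs random hyperplane tessellations [DMS]. The examples were suggested by the logarithm in the capacity of the negative perceptron [MZZ] and by Nazarov's random polytopes [Na]. For Gaussian concentration and the inequalities of Slepian and Sudakov, see [LT].

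## 2 Embedding under the true concentration exponent

For $\lambda>0$ consider the Moreau envelope
$$F(x)=F_\lambda(x)=\min_y\Big(\|y\|+\frac{|x-y|^2}{2\lambda}\Big).$$
We recall its standard properties. It is even and convex. If $y=y(x)$ is the minimizer, then $z=z(x)=(x-y)/\lambda$ is the gradient of $F$ and is $\lambda^{-1}$-Lipschitz. Moreover, $z$ lies in the dual unit ball $B_{X^*}$ and $\langle z,y\rangle=\|y\|$. Consequently
$$F(x)=\|y\|+\frac\lambda2|z|^2,\qquad \langle z,x\rangle=F(x)+\frac\lambda2|z|^2,\qquad |y|\le|x|.\tag{4}$$

The first lemma controls the lower tail of $F$ by that of the norm, with no reference to $b$.

**Lemma 1** *For all $\lambda,\theta>0$,*
$$\Big(\mathbb E\,e^{\theta(E-F_\lambda(g))}\Big)^2\le e^{\lambda E}\;\mathbb E\,e^{4\theta(E-\|g\|)} .$$

**Proof:** Let $\gamma$ be the standard Gaussian measure and let $\operatorname{Ent}$ denote relative entropy with respect to $\gamma$. Let $\nu$ be the probability measure proportional to $e^{-\theta F}\gamma$. Hargé's inequality [Ha] says that multiplying $\gamma$ by an even log-concave probability density cannot increase the integral of a convex function. Hence
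$$\mathbb E_\nu\|x\|\le E.\tag{5}$$

Let $\nu'$ be the image of $\nu$ under $\Phi(x)=(x+y)/2=x-\lambda z/2$. This is a bi-Lipschitz map of $\mathbb R^n$ onto itself. Almost everywhere, its derivative $I-\frac\lambda2\nabla^2F$ has eigenvalues in $[1/2,1]$, so $-\log\det D\Phi\le\lambda\Delta F$. Since $|\Phi(x)|\le|x|$, a change of variables gives
$$\operatorname{Ent}(\nu')=\operatorname{Ent}(\nu)+\mathbb E_\nu\Big(\frac{|\Phi(x)|^2-|x|^2}2-\log\det D\Phi\Big)\le\operatorname{Ent}(\nu)+\lambda\,\mathbb E_\nu\Delta F .$$
Integration by parts yields $\mathbb E_\nu\Delta F=\mathbb E_\nu\langle z,x+\theta z\rangle$. Using $\langle z,x\rangle\le\|x\|$ and (5), we get
$$\operatorname{Ent}(\nu')\le\operatorname{Ent}(\nu)+\lambda E+\theta\lambda\,\mathbb E_\nu|z|^2.\tag{6}$$

Put $\Lambda=\log\mathbb Ee^{4\theta(E-\|g\|)}$. By the variational formula for entropy, the triangle inequality, (5) and (4),
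$$\operatorname{Ent}(\nu')+\Lambda\ge4\theta\big(E-\mathbb E_\nu\|\Phi(x)\|\big)\ge2\theta\big(E-\mathbb E_\nu\|y\|\big)=2\theta(E-\mathbb E_\nu F)+\theta\lambda\,\mathbb E_\nu|z|^2 .$$
On comparing this with (6), the terms containing $|z|^2$ cancel:
$$2\theta(E-\mathbb E_\nu F)\le\operatorname{Ent}(\nu)+\lambda E+\Lambda .$$
The lemma follows because $\log\mathbb Ee^{\theta(E-F(g))}=\theta(E-\mathbb E_\nu F)-\operatorname{Ent}(\nu)$ and $\operatorname{Ent}(\nu)\ge0$. ∎

**Corollary 1** *If $d=d_-(\varepsilon)\ge2$, then $P\big(F_\lambda(g)\le(1-3\varepsilon)E\big)\le\sqrt2\,\exp(\lambda E/2-d/16)$.*

**Proof:** The function $p(s)=P(\|g\|\le s)$ is log-concave. Also $p(E)\ge1/2$, since the median of a convex function of $g$ is at most its mean [Kw]. Put $\kappa=d/(4\varepsilon E)$. The slope of $\log p$ between $(1-\varepsilon)E$ and $E$ is at least $2\kappa$, so $p((1-\varepsilon)E-s)\le e^{-2\kappa s}$ for $s\ge0$. Therefore $\mathbb Ee^{\kappa(E-\|g\|)}\le2e^{\kappa\varepsilon E}$. Apply Lemma 1 with $\theta=\kappa/4$, and then Markov's inequality. ∎

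The upper tail is easier. For $\rho\ge0$ put $U_\rho(x)=\max_{z\in B_{X^*}}(\langle z,x\rangle+\rho|z|)$. Below, $\xi$ denotes a standard Gaussian variable, independent of everything else.

**Lemma 2** *For $s>0$,*
$$P(U_\rho(g)\ge s)\,P(\xi\ge\rho/\sqrt\varepsilon)\le P\big(\|g\|\ge\sqrt{1-\varepsilon}\,s\big).$$

**Proof:** Let $g'$ be an independent copy of $g$. Condition on a value of $g$ for which $\langle z,g\rangle+\rho|z|\ge s$ for some $z\in B_{X^*}$. With probability $P(\xi\ge\rho/\sqrt\varepsilon)$ we have $\sqrt\varepsilon\langle z,g'\rangle\ge\rho|z|$. In that case $\|\sqrt{1-\varepsilon}\,g+\sqrt\varepsilon\,g'\|\ge\sqrt{1-\varepsilon}\,s$. The vector inside the norm is standard Gaussian. ∎

**Proof of Theorem 3:** Let $d$ be $d_-(\varepsilon)$ in (i) and $d_+(\varepsilon)$ in (ii). We may assume $d\ge2$. Put $D=d/112$ and suppose that $H_\varepsilon(T)\le D/2$. Then $T$ is covered by at most $e^{D/2}$ sets $S=T\cap B(t_0,\sqrt\varepsilon)$ with $t_0\in T$. It suffices to show that the estimate fails on one such $S$ with probability at most $Ce^{-D}$.

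Write $t\in S$ as $t=at_0+v$ with $v\perp t_0$. Then $1-\varepsilon/2\le a\le1$ and $|v|\le\sqrt\varepsilon$. The vector $x=Gt_0$ is independent of the restriction $G'$ of $G$ to $t_0^\perp$, and $Gt=ax+G'v$.

For a standard Gaussian vector $h$ in $t_0^\perp$ let $W(h)=\sup_{t\in S}\langle h,v\rangle\ge0$. This function is $\sqrt\varepsilon$-Lipschitz, and $\mathbb EW\le w(S)\le\sqrt{\varepsilon D}$. With $\rho=\sqrt{6\varepsilon D}$ we therefore have
$$P(W>\rho)\le e^{-D}.\tag{7}$$

(i) Take $\lambda=12D/E$ and $z=z(x)$. We can write $(G')^{*}z=-|z|h$, where $h$ is standard Gaussian in $t_0^\perp$. By (4), for every $t\in S$,
$$\|Gt\|\ge\langle z,ax+G'v\rangle\ge aF(x)+\frac{a\lambda}2|z|^2-|z|W(h)\ge\Big(1-\frac\varepsilon2\Big)F(x)-\frac{W(h)^2}\lambda .$$
By Corollary 1 and (7), outside an event of probability $3e^{-D}$ we have $F(x)\ge(1-3\varepsilon)E$ and $W(h)^2/\lambda\le\varepsilon E/2$. Then $\inf_S\|Gt\|\ge(1-4\varepsilon)E$.

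(ii) Let $g'\in\mathbb R^n$ and $h\in t_0^\perp$ be new independent standard Gaussian vectors. On $B_{X^*}\times S$ consider the processes
$$\langle z,G'v\rangle+\xi|z||v|\qquad\text{and}\qquad|v|\langle z,g'\rangle+|z|\langle h,v\rangle .$$
Their variances agree, and the covariance of the first exceeds that of the second by
$$\big(|z||z'|-\langle z,z'\rangle\big)\big(|v||v'|-\langle v,v'\rangle\big)\ge0 .$$
Condition on $x$ and apply Slepian's inequality with thresholds $s-a\langle z,x\rangle$. Since $P(\xi\ge0)=1/2$, this and (7) give
$$P\big(\sup_S\|Gt\|>s\big)\le2e^{-D}+2P\big(\sup_SU_\rho(ax+|v|g')>s\big).$$
By convexity, we may replace $(a,|v|)$ by the four corners of $[0,1]\times[0,\sqrt\varepsilon]$. At each corner the vector is distributed as $\alpha g$ with $0\le\alpha\le\sqrt{1+\varepsilon}$, and $U_\rho(\alpha g)\le\sqrt{1+\varepsilon}\,U_\rho(g)$.

Take $s=(1+4\varepsilon)E$, so that $s\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge(1+\varepsilon)E$. Since $P(\xi\ge\sqrt{6D})\ge ce^{-6D}$, Lemma 2 bounds the last probability by $Ce^{6D-d}\le Ce^{-D}$. ∎

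## 3 Optimality for every subset of the sphere

The examples are obtained by composing a random map with the norm of $Y=\ell_1^r(\ell_\infty^L)$. This norm is the sum, over $r$ blocks of $L$ coordinates, of the largest absolute value in each block.

Define $u$ by $P(|\xi|>u)=1/L$. We always assume $u\ge3$. By the choice of $L$, we can place $u$ in any prescribed interval $[u_0,2u_0]$ with $u_0\ge3$. Let $Z$ be the sup norm of a standard Gaussian vector in $\mathbb R^L$, and let $\mu=\mathbb EZ$. Translating the Gaussian density gives
$$P(|\xi|>u+\alpha)\le e^{-u\alpha}/L\quad(\alpha\ge0),\qquad P(|\xi|>u-\alpha)\ge e^{u\alpha/2}/L\quad(0\le\alpha\le u).$$
Hence, for $s\ge0$,
$$P(Z>u+s/u)\le e^{-s},\qquad P(Z<u-s/u)\le\exp(-e^{s/2}).\tag{8}$$
In particular $|\mu-u|\le C/u$ and $\operatorname{Var}Z\le C/u^2$. The mean $E_Y=\mathbb E\|g\|_Y=r\mu$ is of order $ru$. Independence of the blocks and Bernstein's inequality give
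$$\operatorname{Var}\|g\|_Y\le\frac{CE_Y^2}{ru^4},\qquad P\Big(\big|\|g\|_Y-E_Y\big|\ge\frac{sE_Y}{u^2}\Big)\le2e^{-cr\min(s,s^2)} .\tag{9}$$

We need one lemma for each term of $H_\varepsilon(T)$. In both, $\Gamma$ is an $rL\times n$ standard Gaussian matrix. They are proved at the end of the section.

**Lemma 3** *Let $S\subset S^{n-1}$ consist of $2^r$ points, with $|s\pm t|\ge2/u$ for distinct $s,t\in S$. Then, with probability at least $1-C/r$,*
$$\inf_{t\in S}\|\Gamma t\|_Y\le(1-c/u^2)E_Y.\tag{10}$$

**Lemma 4** *There is a universal $c_0\in(0,1)$ such that (10) also holds, with probability at least $1-C/r$, whenever*
$$t_0\in S\subset S^{n-1}\cap B(t_0,\delta),\qquad c_0/2\le\delta u\le c_0,\qquad w(S)\ge\delta\sqrt r .$$

We will twice use the following observation. If $t_0\in S\subset B(t_0,\delta)$, then adding to $S$ one point of this ball raises $w(S)$ by at most $\delta$. So we may pass to a finite subset containing $t_0$ whose width is within $\delta$ above any prescribed value in $[0,w(S))$.

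**Proof of Theorem 4:** Put $\delta=\sqrt{A\varepsilon}$, where $A\ge1$ depends only on $K$ and is chosen below. By taking $C_K$ large we may assume that $\delta$ is small and that $12\varepsilon\le\delta$.

Cover $T$ by $N(T,\delta)$ balls of radius $\delta$ centered in $T$, and apply Sudakov's inequality in each. This gives $H\le CA\,H_{\delta^2}(T)$. Thus, for an integer $r$ of order $H/A$, one of the following cases occurs.

*Case 1:* $\log N(T,\delta)\ge100r$. In a set with mutual distances greater than $\delta$, each $s$ has at most one partner $t$ with $|s+t|\le\delta/2$. Discarding one point from each such pair, we find $S\subset T$ with $|S|=2^r$ and $|s\pm t|>\delta/2$ for distinct $s,t\in S$. Choose $u\in[8/\delta,16/\delta]$.

*Case 2:* $w(T\cap B(t_0,\delta))\ge10\delta\sqrt r$ for some $t_0\in T$. Take a finite subset $S$ of this set, containing $t_0$, with $8\delta\sqrt r\le w(S)\le9\delta\sqrt r$. Choose $u$ so that $c_0/2\le2\delta u\le c_0$.

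We first check that $G$ preserves the relevant property of $S$. In both cases $E_S^*\le C\sqrt r$. The Euclidean deviation inequality [LMPV, Theorem 1.4] states that, for bounded $V$, with probability at least $1-e^{-r}$,
$$\sup_{x\in V}\big||Gx|-\sqrt n|x|\big|\le C\big(w(V)+\sqrt r\sup_{V}|x|\big).$$
Apply it to $V=S\cup(S+S)\cup(S-S)$. The right side is at most $\varepsilon\sqrt n$. Writing $t'=Gt/|Gt|$ and $S'=\{t':t\in S\}$, we obtain
$$\big||Gt|/\sqrt n-1\big|\le\varepsilon,\qquad\big||s'\pm t'|-|s\pm t|\big|\le3\varepsilon\qquad(s,t\in S).\tag{11}$$
In Case 1 it follows that $S'$ satisfies the hypothesis of Lemma 3.

In Case 2 it follows that $S'\subset B(t_0',2\delta)$. The function $G\mapsto w(GS)$ is $\delta$-Lipschitz for the Hilbert–Schmidt norm. Its mean is $w(S)\,\mathbb E|g|\ge\frac34\sqrt n\,w(S)$, where $g\in\mathbb R^n$. So $w(GS)\ge\frac12\sqrt n\,w(S)$ with probability at least $1-1/r$. Together with (11), this gives
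$$4\delta\sqrt r\le w(GS)/\sqrt n\le w(S')+\varepsilon E^*_{S'}\le w(S')+\varepsilon\big(2w(S')+1\big).$$
Hence $w(S')\ge2\delta\sqrt r$, and Lemma 4 applies to $S'$ with radius $2\delta$.

Now take $\Gamma$ independent of $G$ and define $\|x\|=\|\Gamma x\|_Y/\sqrt n$ on $\mathbb R^n$. In both cases $u\asymp1/\delta$, with universal constants. By (10) and (11), with probability at least $1-C/r$ in $(\Gamma,G)$,
$$\inf_T\|Gt\|\le(1+\varepsilon)(1-cA\varepsilon)E_Y\le\big(1-(K+2)\varepsilon\big)E_Y,\tag{12}$$
provided $A$ is large enough. This fixes $A$. In the rest of the proof $C'$ denotes constants depending only on $K$.

Jointly in $(\Gamma,g)$, the variable $\|g\|$ is distributed as the product of $|g|/\sqrt n$ and the $Y$-norm of an independent standard Gaussian vector. So (9) and the concentration of $|g|$ give
$$\mathbb E\big(\|g\|-E_Y\big)^2\le C'\varepsilon^2E_Y^2/H,\qquad P\big(\big|\|g\|-E_Y\big|>\varepsilon E_Y/2\big)\le4e^{-H/C'}.\tag{13}$$
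By Markov's inequality we can fix $\Gamma$ so that the two bounds in (13), and the bound on the probability that (12) fails, hold conditionally with an extra factor $4$.

For this $\Gamma$ and large $H$, the first bound in (13) gives $|E-E_Y|\le\varepsilon E_Y/4$ and $\varepsilon^2E^2/\sigma^2\ge H/C'$. The second then gives $d_\pm(\varepsilon)\ge H/C'$. The right side of (12) is at most $(1-(K+1)\varepsilon)E$. If $\Gamma$ has a kernel, add a sufficiently small multiple of $|\cdot|$ to obtain a norm. ∎

**Corollary 2** *Let $1\le\omega\le c\sqrt n$. Then*
$$\sup\ \frac{E-\mathbb E\inf_T\|Gt\|}{\sigma}\ \asymp\ \omega^{2/3}n^{1/6},$$
*where the supremum is over all norms on $\mathbb R^n$, all $m$, and all $T\subset S^{m-1}$ with $E_T^*\le\omega$.*

**Proof:** Put $\varepsilon_1=C(\omega\sigma/E)^{2/3}$. For $\varepsilon_1\le\varepsilon\le1/4$, Theorems 2 and 3 and (1) give
$$P\big(E-\inf_T\|Gt\|>4\varepsilon E\big)\le Ce^{-c\varepsilon^2E^2/\sigma^2}.$$
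Integrating, $E-\mathbb E\inf_T\|Gt\|\le4\varepsilon_1E+C\sigma$. The upper bound now follows from (2).

For the lower bound take $\varepsilon=C(\omega^2/n)^{1/3}$ with $C$ large, $m=\lfloor\omega^2/(25\varepsilon)\rfloor$, and $T=S^{m-1}\cap B(t_0,\sqrt\varepsilon)$ for a unit vector $t_0$. Then
$$E_T^*\le\sqrt{2/\pi}+\sqrt{\varepsilon m}\le\omega,\qquad w(T)\ge c\sqrt{\varepsilon m},$$
so $H=H_\varepsilon(T)\asymp\omega^2/\varepsilon$. Theorem 4 applies with $K=2$. For the resulting norm, $\|Gt_0\|-\inf_T\|Gt\|\ge\varepsilon E$ with probability at least $1/2$. Therefore
$$E-\mathbb E\inf_T\|Gt\|\ge\varepsilon E/2\ge c\sigma\sqrt H\ge c\sigma\omega^{2/3}n^{1/6}.\qquad∎$$

In this example $E_T^*\le C\varepsilon^{3/2}E/\sigma$, which shows that the exponent in (3) is optimal. It remains to prove the two lemmas. We write $Z_j(t)$ for the sup norm of the $j$-th block of $\Gamma t$.

**Proof of Lemma 3:** We first show that, for distinct $s,t\in S$,
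$$\mathbb E|Z_1(s)-Z_1(t)|\ge c/u.\tag{14}$$
Changing a sign if necessary, we may assume that $\rho=\langle s,t\rangle$ lies in $[0,1-2/u^2]$. The coordinates $(\xi_i,\eta_i)$ of the first blocks of $\Gamma s$ and $\Gamma t$ are independent pairs of standard Gaussians with correlation $\rho$.

The event $\eta_i\in[u+1/u,u+2/u]$ has probability at least $c/L$. On it $0\le\rho\eta_i\le u$, so $|\xi_i|\le u$ with conditional probability at least $P(-1\le\xi\le0)$. Require in addition that all the other pairs lie in $[-u,u]^2$, which has probability at least $(1-2/L)^{L-1}\ge c$. We get $L$ disjoint events, each of probability at least $c/L$, on which $Z_1(t)-Z_1(s)\ge1/u$. This proves (14).

For $Q\subset S$ with $|Q|=2^j$, put $V(Q)=\min_{t\in Q}\sum_{i\le j}Z_i(t)$. Split $Q$ into halves $Q_1,Q_2$, and let $t_1,t_2$ attain $V(Q_1),V(Q_2)$. These depend only on the first $j-1$ blocks, and
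$$V(Q)\le\min\big(V(Q_1)+Z_j(t_1),\ V(Q_2)+Z_j(t_2)\big).$$
Given those blocks, $Z_j(t_1)-Z_j(t_2)$ is symmetric, so adding a constant to it cannot decrease its mean absolute value. The identity $2\min(\alpha,\beta)=\alpha+\beta-|\alpha-\beta|$ and (14) give
$$\mathbb EV(Q)\le\tfrac12\big(\mathbb EV(Q_1)+\mathbb EV(Q_2)\big)+\mu-c/u .$$
By induction, $\mathbb EV(S)\le E_Y-cr/u$.

Let $t^*$ attain $V(S)$. Resampling block $j$ increases $V(S)$ by at most $(Z_j'(t^*)-Z_j(t^*))_+$, where $Z_j'$ is the resampled process. The Efron–Stein inequality therefore gives
$$\operatorname{Var}V(S)\le2r\operatorname{Var}Z+2\,\mathbb E\max_{t\in S}\sum_j(\mu-Z_j(t))_+^2 .$$
By (8), $\mathbb E\exp(u^2(\mu-Z)_+^2)\le C$, so the last expectation is at most $u^{-2}\log(2^rC^r)$. Thus $\operatorname{Var}V(S)\le Cr/u^2$, and Chebyshev's inequality gives (10). ∎

**Proof of Lemma 4:** We may assume that $r$ is large. Write $t=at_0+v$ with $v\perp t_0$, so that $a\ge1/2$ and $|v|\le\delta$. The set of these vectors $v$ contains $0$ and has width at least $w(S)-\delta^2/2$. Passing to a finite subset, we may assume that its width lies in $[\delta\sqrt r/2,\ \delta\sqrt r]$.

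Put $x=\Gamma t_0$. In block $j$, let $i_j$ be the index at which $|x_i|$ is largest. Let $h_j$ be row $i_j$ of $\Gamma$, projected on $t_0^\perp$ and multiplied by the sign of $x_{i_j}$. The $h_j$ are independent standard Gaussian vectors in $t_0^\perp$, independent of $x$ and of the remaining projected rows.

Put $h=r^{-1/2}\sum_jh_j$ and choose $t^*=at_0+v\in S$ minimizing $\langle h,v\rangle$. Set $W=-\langle h,v\rangle$ and $y_j=\langle h_j,v\rangle$. Then
$$\sum_jy_j=-\sqrt r\,W,\qquad\sum_jy_j^2=W^2+\sum_j\langle h_j-h/\sqrt r,v\rangle^2 .$$
Here $\mathbb EW\in[\delta\sqrt r/2,\ \delta\sqrt r]$ and $\operatorname{Var}W\le\delta^2$. Given $h$, the last sum is distributed as $|v|^2\chi^2_{r-1}$. So, with probability at least $1-C/r$,
$$\sum_jy_j\le-r\delta/3,\qquad\sum_jy_j^2\le4r\delta^2.\tag{15}$$

Condition on $h_1,\dots,h_r$ satisfying (15), and put $\beta=|v|$. The variables $Z_j(t^*)$ are now independent, and $Z_j(t^*)$ is distributed as $\max(|aM+y_j|,R)$. Here
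$$M=\max_{i\le L}|\xi_i|=|\xi_{i^*}|,\qquad R=\max_{i\ne i^*}|a\xi_i+\beta\eta_i|,$$
and the $\xi_i,\eta_i$ are independent standard Gaussians.

Since $a^2+\beta^2=1$, replacing $y_j$ by $\beta\xi$ produces a variable distributed as $Z$. This has two consequences. First, the convex function $\psi(y)=\mathbb E\max(|aM+y|,R)$ satisfies $\psi(0)\le\mu$. Second, the conditional variance of $\|\Gamma t^*\|_Y$ is at most
$$\sum_j\big(2\operatorname{Var}Z+2y_j^2+2\delta^2\big)\le Cr/u^2.\tag{16}$$

We claim that, for $c_0$ small enough,
$$P(R>aM-100\delta)\le1/100.\tag{17}$$
Put $M_i=\max_{k\ne i}|\xi_k|$ and $\kappa_i=2\delta(100+|\eta_i|)$. If $R>aM-100\delta$ and $M\le2u$, then for some $i$
$$M_i-\kappa_i<|\xi_i|\le M_i\le2u .$$
Let $\varphi$ be the Gaussian density. For $0\le s\le2u$ and $\kappa>0$,
$$P(s-\kappa<|\xi|\le s)\le2\kappa e^{s\kappa}\varphi(s)\le Cu\kappa e^{2u\kappa}P(|\xi|>s).$$
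The variables $\xi_i,M_i,\kappa_i$ are independent, and $P(|\xi_i|>M_i)=1/L$. Summing over $i$ and using (8), we bound the probability in (17) by
$$e^{-u^2}+C\,\mathbb E\big(u\kappa_1e^{2u\kappa_1}\big)\le e^{-9}+Cc_0 .$$
This proves the claim.

Outside the event in (17) we have $\max(|aM+y|,R)=aM+y$ for all $|y|\le100\delta$. In all cases this maximum is $1$-Lipschitz in $y$. Hence, for every real $y$,
$$\psi(y)\le\psi(0)+y+\frac{|y|}{50}+\frac{y^2}{50\delta}.$$
By (15) and the Cauchy–Schwarz inequality, the conditional mean of $\|\Gamma t^*\|_Y$ is
$$\sum_j\psi(y_j)\le r\mu-\frac{r\delta}3+\frac{2r\delta}{50}+\frac{4r\delta}{50}\le E_Y-\frac{r\delta}5 .$$
Since $\delta\ge c_0/(2u)$, Chebyshev's inequality and (16) give (10). ∎
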